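# Are Decisions Enough When an AI's Actions Are Continuous?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many actions and generic payoffs, Gans and Holden (2026) show that a principal's decisions tell an AI how to rank evidence unless one action separates others. Even then, a lottery over experiments secures a positive share of the value of evidence, and finitely many answers close the gap. We ask how far these conclusions extend to $r$ continuous decisions and $n>r$ states, when payoffs are smooth and strictly concave and the optimal action is interior and responds to beliefs in every direction. All three fail for two decisions and four states, although no action separates others, whenever an open condition on curvature holds. No lottery secures a positive share, even after any finite record of comparisons. With bounded stakes and interior posteriors, the least worst-case regret after $k$ yes-or-no questions is of order $k^{-2}$. The same holds when $r=1$, and with order $k^{-2/(n-1)}$ when $r=n-1$. In all other dimensions, decisions are enough for almost every polynomial perturbation of the payoffs.

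*Keywords:* artificial intelligence, alignment, revealed preference, identification, value of information, lower bounds.

## 1 Introduction

Many choices that are handed to AI agents are choices of amounts. An agent sets how far to throttle a connection or how much capacity to reserve, and it often sets several amounts at once. Before doing so, it picks what to inspect. A designer who has trained it to set the amounts as its principal would must hope that it also inspects what the principal would.

Gans and Holden (2026) determine when that hope is justified if the actions are finite in number and the payoffs are generic. The only obstacle is a *separating* action, one that the principal's choice must pass through on its way between two others. Without such an action, decisions reveal payoffs up to scale. With one, the actions fall into $K$ blocks, each with an unknown scale. The damage is limited, since a lottery over experiments secures at least $1/K$ of the best value on any menu, and $K-1$ indifferences between mistakes recover the scales.

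With two or more continuous decisions, no action separates others, so one might expect decisions to be enough. Proper scoring rules show that this is false when the action reveals the entire belief. We show that it is also false, on an open set of payoffs, for two decisions and four states, and that neither remedy works there. We find the exact rate at which questions close the gap, and we show that there are no further exceptional dimensions.

### 1.1 An example

A firm's network faces two threats, each present or absent, so the state is $(\omega_1,\omega_2)\in\{0,1\}^2$. An AI sets two precautions $(x,y)\in[-1,2]^2$, at a cost to the firm of
$$(1+\omega_1\omega_2)(x-\omega_1)^2+(y-\omega_2)^2 .$$
The four states are equally likely, and the AI can run one of two tests. The first reveals $\omega_1$. It eliminates the first term of the cost and is worth $3/10$. The second reveals $\omega_2$. It saves $1/4$ on the second term and $1/120$ on the first, so it is worth $31/120$. The firm would run the first test.

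An objective that triples the second term sets both precautions as the firm would at every belief. It values the second test at $91/120$, however, and runs that one.

So far the explanation is that the two costs add up. For two yes-or-no decisions, Gans and Holden show that a slight interaction where both are marginal removes this freedom. Here no slight interaction does. Add a small multiple of any smooth function of the precautions and the state, such as a cost $\varepsilon xy$ that arises when neither threat is present. Some objective still makes all of the firm's decisions and runs the wrong test.

Now split the state in which neither threat is present into two, and let the cost $\varepsilon xy$ arise in only one of them. With five states, decisions reveal the firm's payoffs up to scale for every small $\varepsilon\ne0$. Proposition 1 establishes both statements.

### 1.2 Results

Let there be $r$ decisions and $n>r$ states. The table gives our results under the regularity conditions of Section 2. The *share* is the fraction of the best value on a menu that some lottery is sure to secure, taken on the worst menu. *Regret* is the least worst-case loss from the choice of evidence after $k$ yes-or-no questions, with bounded stakes and posteriors in a compact interior set.

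| Dimensions | Separating action | Share | Order of regret |
|---|---|---|---|
| $r=1$ | yes | $0$ | $k^{-2}$ |
| $r=2$, $n=4$, under Assumption 2 | no | $0$ | $k^{-2}$ |
| $r=n-1\ge2$ | no | $0$ | $k^{-2/(n-1)}$ |
| all others, almost every payoff function | no | $1$ | $0$ |

Theorem 1 gives the zero shares, which persist after any finite record of comparisons. Theorem 2 gives matching upper and lower bounds on regret. Theorem 3 gives the last row, which consists of the dimensions with $r(n-r)>n$.

The main work is in the second row. We construct objectives that make the principal's decisions on the entire range of beliefs and yet place arbitrarily large stakes on a thin set of actions. We then show that every objective with those decisions is controlled by its values along finitely many curves.

### 1.3 Related literature

That decisions fail to identify payoffs is classical for one ordered action (Morris and Ui 2004, Proposition 8) and for actions that reveal the belief (Savage 1971). Gans and Holden treat the first case in their supplement. Our first-order condition is Osband's principle (Osband 1985; Fissler and Ziegel 2016), which we use for objectives that are merely continuous. Fissler and Ziegel apply it to particular statistics, such as vectors of quantiles.

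The local geometry has been studied for other purposes. Payoff vectors trace out an $r$-dimensional surface in $\mathbb R^n$, and decisions reveal its tangent planes. Muto (1979), Aminov (1984) and Borisenko (1992) give nondegeneracy conditions under which tangent planes determine a smooth surface locally up to scale and translation. Eschenburg et al. (2010) summarize this work and note that the equations for surfaces in $\mathbb R^4$ are not overdetermined. Likewise, systems of two conservation laws have many entropies (Lax 1971). Larger systems are expected to have few, and our equations (1) and (2) appear in the study of that question by Jenssen and Kogan (2012).

We therefore claim neither the count of equations nor local rigidity as new. Theorem 3 adds that the failures form a null set and that the conclusion holds globally for continuous objectives. To our knowledge, the bounds in Theorems 1 and 2 are new. Our concentrated objectives are in the spirit of Lax's high-frequency entropies and the singular entropies of Perthame and Tzavaras (2000). We solve transport equations by a device of Duistermaat and Hörmander (1972), and the exponents come from Bronshtein's (1976) count of convex functions.

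## 2 Model

There are $n$ states, and the set of actions $A\subset\mathbb R^r$ is compact and convex with nonempty interior, where $1\le r<n$. A *payoff function* is a continuous map $W:A\to\mathbb R^n$ that lists the payoff in each state. At a belief $q$, its expected payoff is $W(a)\cdot q$ and its value of acting is $W^*(q)=\max_aW(a)\cdot q$. The principal's payoff function is $V$. The *range* $Q$ is a nonempty, convex, relatively open subset of the simplex, such as the set of beliefs with full support.

Subscripts on $V$ denote derivatives in the action, and *smooth* means infinitely differentiable.

**Assumption 1.** $V$ is smooth on a neighborhood of $A$, and at every $q\in\operatorname{cl}Q$:

1. the Hessian of $V(\cdot)\cdot q$ is negative definite throughout $A$;
2. the optimal action $a^*(q)$ is interior;
3. the vectors $V_1,\dots,V_r$ are linearly independent at $a^*(q)$.

The third condition says that beliefs can move the optimal action in every direction. The assumption is an open condition. It holds when payoffs are negative squared distances from $n$ interior points that affinely span $\mathbb R^r$.

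The beliefs at which an interior action $a$ is optimal are those in
$$N_a=\{p\in\mathbb R^n:\ p\cdot V_i(a)=0\text{ for all }i\},$$
a subspace of codimension $r$. When $r\ge2$, removing it leaves $Q$ connected, so no action separates others. For $p\in N_a$, let $G_p$ be the symmetric matrix with entries $p\cdot V_{ij}(a)$. With two decisions and four states we add a second open condition.

**Assumption 2.** For every $q\in\operatorname{cl}Q$, the matrices $G_p$ with $p\in N_{a^*(q)}$ span a two-dimensional space.

That is, a change of belief that leaves the optimal action unchanged does more than rescale the curvature of expected payoffs. We call a problem *exceptional* if Assumption 1 holds and either $r=1$, or $r=n-1$, or $(r,n)=(2,4)$ and Assumption 2 holds.

**Alignment.** A payoff function $S$ is *aligned* if $a^*(q)$ is its only optimal action at every $q\in\operatorname{cl}Q$. It need not be concave. It is *exact* if $S=\lambda V+\beta$ on $a^*(Q)$ for some $\lambda>0$ and $\beta\in\mathbb R^n$. The aligned functions are both the objectives that fit the principal's decisions and the payoffs that could have produced them.

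**Evidence.** We identify an experiment at $q$ with a finitely supported distribution of posteriors in $\operatorname{cl}Q$ whose mean is $q$ (Kamenica and Gentzkow 2011). If $E$ leads to $q_s$ with probability $P(s)$, its value is
$$I_W(E,q)=\sum_sP(s)W^*(q_s)-W^*(q).$$
A *menu* is a finite set of costless experiments, of which the AI runs one. It may choose by lottery.

## 3 What decisions leave open

A finite record of rankings of actions or experiments involves the principal's payoffs at only finitely many actions. The following theorem gives the designer those payoffs outright.

**Theorem 1.** *Let the problem be exceptional, let $q\in Q$, let $B\subset A$ be finite, and let $\alpha>0$. There is a menu $M$ at $q$ such that, for every lottery $\pi$ on $M$, some smooth aligned $W$ that equals $V$ on $B$ has*
$$\sum_{E\in M}\pi(E)I_W(E,q)<\alpha\max_{E\in M}I_W(E,q).$$

Theorem 1 says that neither the guarantee of $1/K$ nor the sufficiency of $K-1$ indifferences has a counterpart in an exceptional problem.

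To see why four states are special, fix an action. The beliefs that share it form a segment, so their Hessians are combinations of two matrices. Two symmetric matrices, one of them definite, can be diagonalized together. There are therefore two directions of adjustment that do not interact at any of these beliefs, and an aligned objective can give each its own scale.

The directions turn as the action changes, which restricts the scales. With only two directions, however, the restrictions are transport equations. They say how each scale changes along the other direction, and they leave free its profile along its own.

The menus in Theorem 1 consist of weak experiments. The failure also occurs with strong ones.

**Proposition 1.** *Let $V$ be the negative of the cost in Section 1.1, and let the range be the beliefs with full support.*

*(a) For every smooth $P$ and all sufficiently small $|\varepsilon|$, the problem with payoffs $V+\varepsilon P$ is exceptional. The firm strictly prefers the first test, and some strictly concave objective that is aligned with these payoffs strictly prefers the second.*

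*(b) In the version with five states, every aligned objective is exact for all sufficiently small $\varepsilon\neq0$.*

## 4 Questions that close the gap

To measure losses in units of payoff, we bound the stakes. Let $\mathcal W$ be the set of aligned payoff functions that differ from $V$ by at most one at every action and state. Fix a compact set $Q_0\subset Q$ with nonempty interior.

The designer knows $V$, and hence the decisions, but knows only that the true payoffs $W$ belong to $\mathcal W$. Before deployment it asks $k$ yes-or-no questions of any kind, adaptively. This divides $\mathcal W$ into at most $2^k$ cells. The AI then faces a menu whose prior and posteriors lie in $Q_0$, and it chooses a lottery $\pi$ knowing the cell. Its regret is
$$\max_EI_W(E,q)-\sum_E\pi(E)I_W(E,q).$$
Let $R(k)$ be the infimum, over questions and rules for choosing, of the supremum of regret over $W$, $q$ and menus.

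**Theorem 2.** *Let the problem be exceptional. Let $m=n-1$ if $r=n-1$, and let $m=1$ otherwise. There are positive constants $c$ and $C$, depending on the problem and on $Q_0$, such that for every $k\ge0$,*
$$c\,(k+1)^{-2/m}\le R(k)\le C\,(k+1)^{-2/m}.$$

Theorem 2 says that two interacting decisions with four states are as hard to learn as one ordered decision, where every action that is taken on the range is a separating action. Regret $\varepsilon$ requires a number of questions of order $\varepsilon^{-1/2}$.

The lower bound uses menus of two experiments and applies to every form of binary question, including choices between mistakes. The upper bound shows that decisions still help. With four states and no knowledge of them, value functions would be arbitrary convex functions of three variables. Decisions reduce the problem to finitely many functions of one.

## 5 When decisions are enough

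The remaining dimensions are those with $r\ge2$, $n\ge r+2$ and $(r,n)\neq(2,4)$. Equivalently, $r(n-r)>n$. We use "almost every" in the sense of Hunt, Sauer and Yorke (1992).

**Theorem 3.** *Let $r(n-r)>n$ and let $V$ be smooth. For Lebesgue almost every polynomial map $P:\mathbb R^r\to\mathbb R^n$ of degree at most five, if $V+P$ satisfies Assumption 1, then every objective that is aligned with $V+P$ is exact. For such payoffs, $R(0)=0$.*

Theorem 3 says that the list of exceptional dimensions is complete. When $n\ge r+3$, the beliefs that share an action supply three Hessians, which generically cannot be split along common directions. When $n=r+2$, the common directions exist. But if there are at least three of them, the way in which they turn generically forces their scales to agree.

In the finite model, scales are tied where several actions share a belief. Here they are tied where several beliefs share an action.

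## 6 Conclusion

For continuous actions, the absence of a separating action does not make decisions enough. What matters generically is whether $r(n-r)$ exceeds $n$. In exceptional problems, lotteries and finite records guarantee no positive share, and questions reduce regret only polynomially.

We leave two matters open. We do not know what happens with two decisions and four states when Assumption 2 fails at isolated actions. And our upper bound allows arbitrary questions, so we do not know whether choices between mistakes alone attain it.

## Appendix A. Proofs

**Notation.** Let $U=a^*(Q)$. A *section* is a smooth map $a\mapsto p(a)\in N_a$ on an open set of actions. We write $eW$ for the derivative of $W$ along a vector field $e$, and we treat $G_p$ as a bilinear form. Positive constants $c$ and $C$ may change from line to line.

For $j=1,\dots,4$, let $Q^j$ be the set of vectors that sum to one and lie within distance less than $j\eta$ of $Q$. By compactness, for small $\eta>0$ the assumptions in force hold on $\operatorname{cl}Q^4$. Differentiating the first-order condition shows that $a^*$ is smooth and has rank $r$ there. So $U$ and the sets $U^j=a^*(Q^j)$ are open and connected, and $\operatorname{cl}U^j\subset U^{j+1}$.

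Each $U^j$ is contractible. Indeed, the fibers of $a^*$ are convex, so a partition of unity joins local right inverses of $a^*$ into a global one. This makes $U^j$ a retract of the convex set $Q^j$.

### First-order conditions

**Lemma 1.** *Let Assumption 1 hold and let $S$ be aligned. For every section $p$ on an open subset of $U$, the function $S\cdot p$ is continuously differentiable, with $\partial_i(S\cdot p)=S\cdot\partial_ip$. Consequently $\partial_iS=\sum_kH_{ki}V_k$ on $U$, for a matrix $H$ of distributions.*

*Proof.* Since $Q$ is relatively open, near each action in $U$ there is a basis of sections with values in $Q$. It suffices to treat such a section. Alignment gives
$$[S(b)-S(a)]\cdot p(a)\le0\le[S(b)-S(a)]\cdot p(b).$$
The left side is therefore at most $|S(b)-S(a)|\,|p(b)-p(a)|$ in absolute value, which is $o(|b-a|)$ by continuity. This gives the derivative. By the product rule, $p\cdot\partial_iS=0$ as a distribution for every section $p$, so $\partial_iS$ is a combination of the $V_k$. ∎

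**Lemma 2.** *Let the vector fields $e_1,\dots,e_r$ be a frame with $G_p(e_i,e_j)=0$ for $i\ne j$ and every section $p$. Then $e_ie_jV=\sum_k\Gamma_{ij}^k\,e_kV$ for $i\ne j$, with smooth coefficients. For functions or distributions $\lambda_i$, the one-form that sends each $e_i$ to $\lambda_i\,e_iV$ is closed if and only if*
$$e_i\lambda_j=\Gamma_{ji}^j(\lambda_i-\lambda_j)\quad\text{for } i\ne j,\tag{1}$$
$$(\lambda_j-\lambda_k)\Gamma_{ij}^k=(\lambda_i-\lambda_k)\Gamma_{ji}^k\quad\text{for distinct } i,j,k.\tag{2}$$

*Proof.* The first claim holds because $p\cdot e_ie_jV=G_p(e_i,e_j)=0$. It implies that $[e_i,e_j]=\sum_k(\Gamma_{ij}^k-\Gamma_{ji}^k)e_k$. The form is thus closed exactly when
$$e_i(\lambda_j\,e_jV)-e_j(\lambda_i\,e_iV)=\sum_k(\Gamma_{ij}^k-\Gamma_{ji}^k)\lambda_k\,e_kV$$
for all $i\neq j$. Compare the coefficients of the independent vectors $e_kV$. ∎

### Constructing aligned objectives

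A *variation* is a smooth map $D:U^1\to\mathbb R^n$ with $q\cdot\partial_iD(a^*(q))=0$ for all $q\in Q^1$ and all $i$. The map $V$ is itself a variation. Write $G_q^D$ for the Hessian of $D(\cdot)\cdot q$ at $a^*(q)$.

Along a line $q_t=q+tz$ in $Q^1$, let $a_t=a^*(q_t)$. Differentiating the defining identity gives
$$\sigma_D(t):=\frac{d^2}{dt^2}\bigl[D(a_t)\cdot q_t\bigr]=z\cdot\frac{d}{dt}D(a_t)=-G_{q_t}^D(\dot a_t,\dot a_t).\tag{3}$$
Fix a smooth function $\chi:A\to[0,1]$ with compact support in $U^1$ that equals one on an open neighborhood $O$ of $a^*(\operatorname{cl}Q)$.

**Lemma 3.** *There is $\eta_0\in(0,1]$ with the following property. If a variation $D$ has $\sup|D|\le\eta_0$ and $G_q^D\preceq\eta_0I$ for all $q\in Q^1$, then $V+\chi D$ is aligned. Its value of acting on $\operatorname{cl}Q$ is $V^*(q)+D(a^*(q))\cdot q$.*

*Proof.* Let $Y=V+D$. For small $\eta_0$, every $G_q^Y$ is negative definite. Fix $q\in\operatorname{cl}Q$ and an action $b\ne a^*(q)$.

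If $b\in O$, write $b=a^*(q+z)$ with $q+z\in Q^1$. By (3), the derivative of $Y(a_t)\cdot q$ is $-t\sigma_Y(t)$. This is nonpositive on $[0,1]$ and not identically zero, so $b$ is strictly worse than $a^*(q)$.

If $b\notin O$, compactness gives $V(b)\cdot q\le V^*(q)-c$, uniformly in $b$ and $q$. It suffices to take $\eta_0<c/2$. ∎

The next lemma says that we can add almost any profile of curvature along a short segment of beliefs. Write $\varphi^-=\max\{-\varphi,0\}$.

**Lemma 4.** *Let the problem be exceptional and let $q^0\in Q$. There are a line $q_t=q^0+tz$, numbers $\ell,C>0$, and a linear map $\varphi\mapsto D_\varphi$ from $C_c^\infty(-\ell,\ell)$ to variations, with the following properties. For $|t|\le\ell$, $q_t\in Q$ and $1/C\le\sigma_V(t)\le C$. Moreover:*

*(i) $\sup|D_\varphi|\le C\|\varphi\|_1$;*

*(ii) $|\sigma_{D_\varphi}(t)-\varphi(t)|\le C\|\varphi\|_1$ for $|t|<\ell$;*

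*(iii) $G_q^{D_\varphi}\preceq C(\|\varphi^-\|_\infty+\|\varphi\|_1)I$ for all $q\in Q^1$.*

*Proof.* In each case we choose $z$ with $\dot a_0\neq0$, so the bounds on $\sigma_V$ follow from (3) for small $\ell$.

*The case $r=n-1$.* Here $a^*$ is a diffeomorphism. A smooth function $\psi$ on $Q^2$ defines a variation $D^\psi$ by
$$D^\psi(a^*(q'))\cdot q=\psi(q')+d\psi(q')(q-q')\tag{4}$$
for all $q$ that sum to one. It has $D^\psi(a^*(q))\cdot q=\psi(q)$. By (3), $-G^{D^\psi}$ is therefore the Hessian of $\psi$, transported by $a^*$. Take a unit vector $z$ whose entries sum to zero, and let $\psi(q)=\Psi(z\cdot(q-q^0))$, where $\Psi''=\varphi$ and $\Psi(0)=\Psi'(0)=0$. Properties (i)–(iii) follow.

*The case $r=1$.* Choose $z$ with $\dot a_0\ne0$ and put $D(a)=\int_{a_0}^a\tilde\varphi\,V'$. Then $G^D_q=\tilde\varphi(a^*(q))G_q$ and $\sigma_D(t)=\tilde\varphi(a_t)\sigma_V(t)$. Define $\tilde\varphi$ so that the last expression equals $\varphi(t)$, with $\tilde\varphi=0$ at other actions.

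*The case $(r,n)=(2,4)$* takes four steps.

*Step 1: two first integrals.* At each action in $U^4$, the forms $G_p$ span a plane that contains a definite form. They are therefore diagonal in a unique pair of directions. Because $U^4$ is simply connected, these directions give a smooth frame $e_1,e_2$ as in Lemma 2. Condition (2) is empty, and (1) takes the form
$$e_2\lambda_1=\gamma_1(\lambda_2-\lambda_1),\qquad e_1\lambda_2=\gamma_2(\lambda_1-\lambda_2),\tag{5}$$
with smooth $\gamma_1$ and $\gamma_2$.

We use Kamke's theorem (see Haefliger and Reeb 1957). It says that a smooth vector field without zeros on a simply connected open planar set has, on each relatively compact open subset, a smooth first integral without critical points. So there are $u_1,u_2$ on $U^3$ with $e_2u_1=e_1u_2=0$ and, after a change of sign, $e_iu_i>0$. The function $\tau=u_1+u_2$ increases strictly along both fields.

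*Step 2: integration along orbits.* Let $K=\operatorname{cl}U^2$. Since $\tau$ is bounded on $K$ and increases there at a rate bounded away from zero, every forward orbit of $e_i$ from $K$ leaves $K$. Each point of $K$ is therefore interior to a *tube*: an embedded closed rectangle in $U^3$, with coordinates $(s,y)$ in which $e_i=\partial_s$, whose far end is disjoint from $K$.

Cover $K$ by the interiors of finitely many tubes. Take smooth functions $\psi_\nu$, supported in these interiors, that sum to one on $K$. Let $\zeta_\nu(s)$ vanish near the far end of tube $\nu$ and equal one near the part of the tube that meets $K$. Put
$$T_if=\sum_\nu\zeta_\nu(s)\int_0^s(\psi_\nu f)(s',y)\,ds',$$
extending each term by zero. Then $T_if$ is smooth and $e_iT_if=f$ on $K$.

Let $K'$ be the union of the tubes for both fields, on which $e_i\tau\ge c$. For $\Lambda\ge1$ define
$$\|f\|_{l,\Lambda}=\sum_{|\beta|\le l}\Lambda^{-|\beta|}\sup_{K'}e^{-\Lambda\tau}|\partial^\beta f|.$$
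A derivative of $T_if$ of order $j$ is a sum of two kinds of term, with bounded coefficients. The first are integrals of derivatives of $f$ of order at most $j$. The second are unintegrated derivatives of order less than $j$. Along a tube, $\int_0^se^{\Lambda\tau}ds'\le e^{\Lambda\tau(s)}/(c\Lambda)$. Hence
$$\|T_if\|_{l,\Lambda}\le (C_l/\Lambda)\|f\|_{l,\Lambda}.$$
Now define
$$\mathcal L(\xi_1,\xi_2)=\bigl(T_2[\gamma_1(\xi_2-\xi_1)],\ T_1[\gamma_2(\xi_1-\xi_2)]\bigr).$$
For each $l$, this operator is a contraction once $\Lambda$ is large. So $\sum_{j\ge0}\mathcal L^j$ converges in every $C^l$ and is bounded in the supremum norm.

*Step 3: a concentrated solution.* Let $\tilde\varphi\in C_c^\infty(\mathbb R)$, let $\mu=\exp(-T_2\gamma_1)$, and let $\lambda^0=\mu\,\tilde\varphi(u_1)$. Then $e_2\lambda^0=-\gamma_1\lambda^0$ on $K$. Put
$$(\xi_1,\xi_2)=\sum_{j\ge0}\mathcal L^j\bigl(0,\,T_1[\gamma_2\lambda^0]\bigr),\qquad\lambda_1=\lambda^0+\xi_1,\qquad\lambda_2=\xi_2.$$
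Substitution shows that (5) holds on $K$.

Along each tube for $e_1$, the function $u_1$ increases at a rate bounded away from zero. So $|T_1[\gamma_2\lambda^0]|\le C\|\tilde\varphi\|_1$, and therefore
$$\lambda_1=\mu\,\tilde\varphi(u_1)+O(\|\tilde\varphi\|_1),\qquad\lambda_2=O(\|\tilde\varphi\|_1)\tag{6}$$
uniformly on $K$. Thus a tall, narrow bump in one scale has only a small effect elsewhere.

*Step 4: the variation.* By Lemma 2 and simple connectedness, there is a unique $D$ on $U^2$ with $e_iD=\lambda_i\,e_iV$ and $D(a_0)=0$. It is a variation, and $G_q^D(e_i,e_j)=\lambda_jG_q(e_i,e_j)$. Since $G_q$ is diagonal in this frame and negative definite, (6) gives (iii), with $\tilde\varphi$ in place of $\varphi$.

For (i), let $\Phi(u)=\int_{-\infty}^u\tilde\varphi$ and $F=\mu\,e_1V/e_1u_1$. By (6),
$$dD=d[\Phi(u_1)F]-\Phi(u_1)\,dF+O(\|\tilde\varphi\|_1).$$
We have $|\Phi|\le\|\tilde\varphi\|_1$. Every point of $U^1$ is joined to $a_0$ by a path of bounded length, namely the image of a segment in $Q^1$. Integrating along it gives (i), again with $\tilde\varphi$.

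Finally, choose $z$ so that $t\mapsto u_1(a_t)$ has a nonzero derivative at zero. By (3) and (6), for small $|t|$,
$$\sigma_D(t)=v(t)\,\tilde\varphi(u_1(a_t))+O(\|\tilde\varphi\|_1),$$
where $v$ is smooth, positive and independent of $\tilde\varphi$. Define $\tilde\varphi$ by $v(t)\tilde\varphi(u_1(a_t))=\varphi(t)$, and let it be zero elsewhere. The relevant norms of $\varphi$ and $\tilde\varphi$ are comparable, so (i)–(iii) hold. ∎

### Proof of Theorem 1

Apply Lemma 4 with $q^0=q$.

*Step 1: matching the record.* The linear map $\varphi\mapsto(\chi D_\varphi)|_B$ has a finite-dimensional image and is bounded by $C\|\varphi\|_1$. Fix finitely many functions whose images form a basis of that image. Let $\hat\varphi$ be the combination of them that has the same image as $\varphi$. Then $\|\hat\varphi\|_\infty\le C_B\|\varphi\|_1$, and
$$W_\varphi=V+\chi D_{\varphi-\hat\varphi}$$
equals $V$ on $B$.

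By Lemmas 3 and 4, there are $h_0\in(0,\ell)$ and $C_1>0$ with the following property. Whenever $\varphi\ge0$ and $\|\varphi\|_1\le h_0$, the function $W_\varphi$ is aligned and
$$\varphi(t)\le\frac{d^2}{dt^2}W_\varphi^*(q_t)\le\varphi(t)+C_1\quad\text{for }|t|<\ell.\tag{7}$$
The lower bound holds because $\sigma_V\ge1/C$ absorbs the error terms.

*Step 2: the menu.* Choose an integer $J$ and $\varepsilon\in(0,1)$ with $1/J+(1+C_1)\varepsilon<\alpha$. Let $L=\varepsilon^{-J}$, and let $h_j=h_{j-1}/(4L)$ for $j=1,\dots,J$.

Let $\varphi_j$ be smooth with values in $[0,L]$, equal to $L$ on $[-h_j,h_j]$, and supported in $(-2h_j,2h_j)$. Then $\|\varphi_j\|_1\le h_{j-1}$. Write $W_j=W_{\varphi_j}$.

For $l=1,\dots,J$, let the experiment $E_l$ leave the belief unchanged except with probability $\varepsilon^l(h_J/h_l)^2$. In that event it moves the belief to $q\pm h_lz$ with equal chances. Then
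$$I_{W_j}(E_l,q)=\tfrac12h_J^2\,\varepsilon^lF_{jl},\qquad F_{jl}=\int\frac{(h_l-|t|)^+}{h_l^2}\,\frac{d^2}{dt^2}W_j^*(q_t)\,dt.$$
The kernel has integral one and is at most $1/h_l$. So (7) gives
$$F_{jj}\ge L,\qquad F_{jl}\le L+C_1\ \text{ for } l>j,\qquad F_{jl}\le1+C_1\ \text{ for } l<j.$$
For every $l\ne j$, it follows that
$$I_{W_j}(E_l,q)\le(1+C_1)\,\varepsilon\,I_{W_j}(E_j,q).$$
Any lottery gives some $E_j$ probability at most $1/J$. Under $W_j$, it then secures less than $\alpha I_{W_j}(E_j,q)$. ∎

### Proof of Theorem 2

*Step 1: many hidden bits.* Fix $q^0$ in the interior of $Q_0$, and let $N=k+1$. We construct a step $h\ge cN^{-1/m}$, a direction $z$, beliefs $q^1,\dots,q^{2N}$, and payoffs $W_x\in\mathcal W$ for $x\in\{-1,1\}^N$. All the beliefs $q^j$ and $q^j\pm hz$ will lie in a ball in $Q_0$ centered at $q^0$. Writing
$$\Delta_j(W)=W^*(q^j+hz)-2W^*(q^j)+W^*(q^j-hz),$$
we will have $ch^2\le\Delta_j(V)\le Ch^2$ and
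$$x_i\bigl[\Delta_{2i-1}(W_x)-\Delta_{2i-1}(V)\bigr]\ge ch^2,\qquad x_i\bigl[\Delta_{2i}(W_x)-\Delta_{2i}(V)\bigr]\le-ch^2.\tag{8}$$

Suppose first that $r=1$ or $(r,n)=(2,4)$. In Lemma 4, reduce $\ell$ so that $C\ell\le1/2$ and the segment lies in such a ball. Let $h=\ell/(8N)$, $t_j=(4j-2)h$ and $q^j=q^0+t_jz$. Let $b_j$ be smooth with values in $[0,1]$, equal to one within $h$ of $t_j$, and supported in $(t_j-2h,t_j+2h)$. Put
$$\varphi_x=\rho\sum_ix_i(b_{2i-1}-b_{2i}),\qquad W_x=V+\chi D_{\varphi_x}.$$
For a small $\rho>0$ that does not depend on $N$, Lemmas 3 and 4 give $W_x\in\mathcal W$. The error in Lemma 4(ii) is at most $C\rho\ell\le\rho/2$, which gives (8).

Suppose next that $r=n-1$. A fixed ball around $q^0$ contains $2N$ points that are at least $2h$ apart and at least $h$ from its boundary, with $h$ of order $N^{-1/m}$. Let $b$ be a smooth function supported in the open unit ball with $b(0)=1$, and let $z$ be a unit vector whose entries sum to zero. Apply (4) to
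$$\psi_x(q)=\rho h^2\sum_ix_i\Bigl[b\Bigl(\frac{q-q^{2i}}h\Bigr)-b\Bigl(\frac{q-q^{2i-1}}h\Bigr)\Bigr].$$
The $C^2$ norm of $\psi_x$ is at most $C\rho$, so $W_x=V+\chi D^{\psi_x}$ belongs to $\mathcal W$ for small $\rho$. The two differences in (8) equal $2\rho h^2x_i$ and $-2\rho h^2x_i$.

*Step 2: the lower bound.* There are more vectors $x$ than cells, so two of them share a cell and differ in some coordinate $i$. Consider the experiment that sends $q^0$ to $q^{2i-1}$, to $q^{2i}$, and to their reflections in $q^0$, each with probability $1/4$.

Let $E$ refine it by splitting $q^{2i-1}$ equally into $q^{2i-1}\pm hz$, with probability $w=ch^2/\Delta_{2i-1}(V)$. Let $E'$ instead split $q^{2i}$ in the same way, with probability $w'=ch^2/\Delta_{2i}(V)$. Both probabilities lie in $[c/C,1]$, and
$$I_W(E,q^0)-I_W(E',q^0)=\tfrac18\bigl[w\Delta_{2i-1}(W)-w'\Delta_{2i}(W)\bigr].$$
This is zero for $W=V$. By (8), for $W=W_x$ it has the sign of $x_i$ and is at least a constant times $h^2$ in absolute value. Any lottery on $\{E,E'\}$ loses at least half of this amount under one of the two payoffs. Hence $R(k)\ge c(k+1)^{-2/m}$.

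*Step 3: reduction to curves.* Let $r=1$ or $(r,n)=(2,4)$. We show that there are finitely many smooth curves $\gamma:[0,1]\to Q$ such that, for all $W,\tilde W\in\mathcal W$,
$$\sup_{Q_0}|W^*-\tilde W^*|\le C\max_\gamma\,\sup_{[0,1]}|W^*\circ\gamma-\tilde W^*\circ\gamma|.\tag{9}$$
Let $D=W-\tilde W$. Near any action in $U$, choose a basis of sections $p^j$ with values in $Q$. Then $D\cdot p^j=W^*(p^j)-\tilde W^*(p^j)$. A belief $q$ whose optimal action $a$ is nearby is a combination of the $p^j(a)$ with bounded coefficients. So it suffices to bound the functions $D\cdot p^j$ locally. When $r=1$, the $p^j$ are themselves curves, and we are done.

When $(r,n)=(2,4)$, use local coordinates $(u_1,u_2)$, and rescale the frame so that $e_i=\partial/\partial u_i$. By Assumption 2, there is a basis of sections $\pi_1,\pi_2$ with $G_{\pi_i}(e_i,e_i)=0$. Differentiating $\pi_i\cdot e_jV=0$ gives
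$$(e_i\pi_i)\cdot e_jV=-G_{\pi_i}(e_i,e_j)=0\quad\text{for }j=1,2.$$
So $e_i\pi_i$ is itself a section. By Lemma 1, the functions $v_i=D\cdot\pi_i$ then satisfy
$$e_iv_i=b_{i1}v_1+b_{i2}v_2,$$
with smooth coefficients that do not depend on $D$.

In a closed coordinate square of side $\delta$, each point is joined to the diagonal by a segment in either coordinate direction. Integrating gives
$$\max_{\text{square}}|v|\le\max_{\text{diagonal}}|v|+C\delta\max_{\text{square}}|v|.$$
Take $C\delta\le1/2$, and use as curves the restrictions of $p^1$ and $p^2$ to the diagonal. The interiors of finitely many such squares cover $a^*(Q_0)$, which proves (9).

*Step 4: the upper bound.* Bronshtein (1976) shows that the convex functions on a cube in $\mathbb R^m$, with given bounds on their values and Lipschitz constants, can be covered by $\exp(C\varepsilon^{-m/2})$ uniform balls of radius $\varepsilon\le1$.

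When $r=n-1$, this applies directly to the functions $W^*$, which are maxima of linear functions with bounded coefficients. Otherwise, each $W^*\circ\gamma$ is a maximum of functions $W(a)\cdot\gamma(t)$ with uniformly bounded $C^2$ norms. So $W^*\circ\gamma+Ct^2$ is convex, and it is bounded and Lipschitz uniformly in $W$. We apply the theorem with $m=1$ to each curve and use (9).

In both cases, $\mathcal W$ divides into $\exp(C\varepsilon^{-m/2})$ cells, within each of which values of acting differ by at most $\varepsilon$ on $Q_0$. Values of experiments then differ by at most $2\varepsilon$. Choosing the best experiment for any member of the cell has regret at most $4\varepsilon$. For large $k$, take $\varepsilon$ to be a large multiple of $k^{-2/m}$. For small $k$, regret is bounded because the stakes are. ∎

### Local identification

The *jet* of $V$ at an action is the list of its derivatives of order at most five. Let $\mathcal J$ be the open set of jets for which $V_1,\dots,V_r$ are independent and some $G_p$ is definite. Under Assumption 1, it contains the jet at every action in $U$.

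Call a set *thin* if countably many embedded smooth hypersurfaces cover it. The zero set of an analytic function that vanishes on no open set is thin. Indeed, at each zero some partial derivative, possibly of order zero, vanishes while its gradient does not.

**Lemma 5.** *Let $r(n-r)>n$. There is a thin set $Z\subset\mathcal J$ with the following property. If $V$ satisfies Assumption 1, its jet at $a\in U$ lies outside $Z$, and $S$ is aligned, then $S=\lambda V+\beta$ near $a$ for some constants $\lambda\in\mathbb R$ and $\beta\in\mathbb R^n$.*

*Proof.* It suffices to show that the matrix $H$ of Lemma 1 is a scalar $\lambda$ near $a$. For then the symmetry of mixed derivatives gives $(\partial_j\lambda)V_i=(\partial_i\lambda)V_j$. Since $r\ge2$ and the $V_i$ are independent, $\lambda$ is locally constant.

In general, the symmetry of mixed derivatives shows that $\sum_k(H_{ki}V_{kj}-H_{kj}V_{ki})$ is a combination of the $V_k$. Equivalently, $G_pH$ is symmetric for every section $p$.

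*The case $n\ge r+3$.* The linear map
$$H\mapsto\Bigl(V_1\wedge\dots\wedge V_r\wedge\sum_k(H_{ki}V_{kj}-H_{kj}V_{ki})\Bigr)_{i<j}$$
thus annihilates $H$, and it annihilates the identity. Its Gram determinant on trace-free matrices is a polynomial in the jet. Where this determinant is nonzero, the map has a smooth left inverse on trace-free matrices, so $H$ is scalar.

The polynomial is nonzero at the jet of
$$\Bigl(a,\ |a|^2,\ \sum_ii\,a_i^2,\ \bigl(\textstyle\sum_ia_i\bigr)^2,\ 0,\dots,0\Bigr)$$
at the origin. The three quadratic forms force $H$ to be, in turn, symmetric, diagonal and scalar. Let $Z$ be the zero set of the polynomial.

*The case $n=r+2$ and $r\ge3$.* Cover $\mathcal J$ by countably many open sets, on each of which a fixed linear change of coordinates in $\mathbb R^n$ gives $V=(x,f,g)$. Here $x$ is a local coordinate system for actions, and the Hessian $f''$ in those coordinates is positive definite. The jets of $x$ and of $(f,g)$ as functions of $x$ are analytic coordinates on such a set.

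Discard the jets at which the eigenvalues $\kappa_i$ of $g''$ relative to $f''$ are not distinct. These are the zeros of a discriminant. Near each remaining jet there is a frame, analytic in the second derivatives, with
$$f''(e_i,e_j)=\delta_{ij},\qquad g''(e_i,e_j)=\kappa_i\delta_{ij}.$$
Both $f''H$ and $g''H$ are symmetric, so $H$ is diagonal in this frame. Thus $e_iS=\lambda_i\,e_iV$, and (1) and (2) hold.

Write $f_{ijk}=f'''(e_i,e_j,e_k)$, and likewise for $g$. In the coordinates $x$, the derivative of $e_j$ along $e_i$ is $\sum_k\Gamma_{ij}^ke_k$. For distinct $i,j,k$, differentiating $f''(e_j,e_k)=g''(e_j,e_k)=0$ along $e_i$ gives
$$f_{ijk}+\Gamma_{ij}^k+\Gamma_{ik}^j=0,\qquad g_{ijk}+\kappa_k\Gamma_{ij}^k+\kappa_j\Gamma_{ik}^j=0.$$
So $(\kappa_j-\kappa_k)\Gamma_{ij}^k=g_{ijk}-\kappa_jf_{ijk}$, and (2) becomes
$$(g_{ijk}-\kappa_jf_{ijk})\frac{\lambda_j-\lambda_k}{\kappa_j-\kappa_k}=(g_{ijk}-\kappa_if_{ijk})\frac{\lambda_i-\lambda_k}{\kappa_i-\kappa_k}.\tag{10}$$

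*Suppose that $r\ge4$.* For fixed second derivatives, the numbers $f_{ijk}$ and $g_{ijk}$ with $i<j<k$ can be chosen freely. If $f_{12k}=0$ and $g_{12k}=1$ for all $k\ge3$, then (10) puts the points $(\kappa_i,\lambda_i)$ on a line. If also $f_{234}=1$ and $g_{234}=0$, then (10) makes that line horizontal.

The Gram determinant of (10), viewed as a linear system in the differences $\lambda_i-\lambda_1$, therefore vanishes on no open set of jets. Discard its zeros. At the remaining jets, the $\lambda_i$ are equal.

*Suppose that $r=3$.* Discard the zeros of $f_{123}$ and of each $g_{123}-\kappa_if_{123}$. Let $s=g_{123}/f_{123}$ and $\theta_i=1/(s-\kappa_i)$. The $\theta_i$ are distinct, and (10) says that
$$\lambda_j-\lambda_k=\rho\,(\theta_j-\theta_k)$$
for a single distribution $\rho$.

For $\{i,j,k\}=\{1,2,3\}$, subtract the equations (1) for $e_i\lambda_j$ and $e_i\lambda_k$. Using $\theta_j-\theta_k=(\kappa_j-\kappa_k)\theta_j\theta_k$, we obtain
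$$e_i\rho=\rho\,\vartheta_i,\qquad\vartheta_i=(\theta_j+\theta_k)\,e_is+R_i,$$
where $R_i$ depends only on derivatives of $f$ and $g$ of order at most three. Computing $[e_1,e_2]\rho$ in two ways gives $\rho\,\Xi=0$, where
$$\Xi=e_1\vartheta_2-e_2\vartheta_1-\sum_k(\Gamma_{12}^k-\Gamma_{21}^k)\vartheta_k.$$
The part of $\Xi$ that involves fifth derivatives is
$$\frac{\theta_1-\theta_2}{f_{123}}\,\bigl(g^{(5)}-s\,f^{(5)}\bigr)(e_1,e_1,e_2,e_2,e_3).$$
So $\Xi$ is analytic in the jet and vanishes on no open set. Discard its zeros. At the remaining jets $\rho=0$, and the $\lambda_i$ are equal.

Let $Z$ be the union of the countably many discarded sets. ∎

### Proof of Theorem 3

*Step 1: a thin set of actions.* The map that sends $(a,P)$ to the jet of $V+P$ at $a$ is a submersion. We use the parametric transversality theorem (Guillemin and Pollack 1974, Chapter 2): if a smooth family of maps is jointly transverse to a submanifold, then almost every member is transverse to it.

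For almost every $P$, the jet map of $V+P$ is thus transverse to each of the countably many hypersurfaces that cover $Z$. The actions at which its jet lies in $Z$ then form a thin set. Fix such a $P$, suppose that Assumption 1 holds, and write $V$ for $V+P$.

*Step 2: crossing the thin set.* Let $S$ be aligned. Let $X$ be the set of actions in $U$ that have no neighborhood on which $S$ has the form $\lambda V+\beta$. This set is closed in $U$, and it is thin by Lemma 5.

Suppose that $X$ is nonempty. Each hypersurface is a countable union of compact sets. So Baire's theorem gives a point of $X$ near which $X$ lies in a single hypersurface. Take a small coordinate ball around this point in which the hypersurface is a hyperplane. On the two halves of the ball, $S=\lambda_\pm V+\beta_\pm$.

By continuity, $(\lambda_+-\lambda_-)V$ is constant on the hyperplane. The hyperplane has dimension $r-1\ge1$, and $V$ is an immersion. So $\lambda_+=\lambda_-$ and $\beta_+=\beta_-$, which contradicts the choice of the point.

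Thus $X$ is empty. Since $U$ is connected, $S=\lambda V+\beta$ on $U$, and alignment forces $\lambda>0$. Every member of $\mathcal W$ therefore ranks experiments as $V$ does, so $R(0)=0$. ∎

### Proof of Proposition 1

*Part (a).* Up to constants, the four components of $V$ are a basis of the span of $x$, $y$, $x^2$ and $y^2$. At every action, then, $V_1$ and $V_2$ are independent and the $G_p$ are exactly the diagonal matrices. Optimal actions lie in $[0,1]^2$. So both assumptions hold, and they persist for small $\varepsilon$.

On a square slightly larger than $A$, the common diagonal directions of $V+\varepsilon P$ depend smoothly on $\varepsilon$. Following them to the axes gives coordinates $(u_1,u_2)$ that are smooth in $\varepsilon$ and equal $(x,y)$ at $\varepsilon=0$. Take $e_i=\partial/\partial u_i$. The coefficients in (5) vanish at $\varepsilon=0$.

On a fixed coordinate rectangle that covers $A$, solve (5) with $\lambda_1=1$ where $u_2=0$ and $\lambda_2=3$ where $u_1=0$. This is a linear Volterra system. Successive approximation gives a solution that is smooth in $(\varepsilon,u)$ and equals $(1,3)$ at $\varepsilon=0$.

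Lemma 2 then gives $S^\varepsilon$ with $e_iS^\varepsilon=\lambda_i\,e_i(V+\varepsilon P)$. With a suitable constant of integration, it converges in $C^2$ to the objective that triples the second cost. For small $\varepsilon$, it is strictly concave and satisfies its first-order condition at the firm's optimal action, so it is aligned. The values of the two tests converge to those in Section 1.1, where both preferences are strict.

*Part (b).* Assumption 1 holds for small $\varepsilon$. When $\varepsilon\ne0$, the five payoffs are, up to constants, a basis of the span of $x$, $y$, $x^2$, $y^2$ and $xy$. At every action, the $G_p$ are therefore all the symmetric $2\times2$ matrices, and $G_pH$ is symmetric for all of them only if $H$ is scalar. The first case of the proof of Lemma 5 applies throughout the connected set $U$, and alignment makes the scale positive. ∎
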